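\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\cR}{\mathcal{R}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}

\title{Short Proofs for Strategy-proof and Envy-free House Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the random assignment of $n\ge 3$ objects to $n$ agents with strict preferences. Shende and Purohit proved two main theorems in this setting. First, no strategy-proof and envy-free mechanism gives every agent her first choice whenever the first choices are distinct. Second, among pairwise exchange mechanisms, the neutral, strategy-proof and envy-free ones are those whose transfers are differences of non-increasing, suitably bounded rank scores.

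We give short, self-contained proofs of both theorems. The first follows from one telescoping identity, which treats all $n$ at once and also gives the sharp bound $2/n$ of Basteck and Ehlers. The second follows from an additivity property of transfers, with no induction on $n$. This property needs no neutrality, and it also gives Shende and Purohit's equivalence of strategy-proofness and envy-freeness for pairwise exchange mechanisms.
\end{abstract}

\section{Introduction}

In the house allocation problem, each of $n$ agents ranks $n$ indivisible objects and must be given one of them, with no payments. A lottery makes it possible to treat competing agents fairly. One would like the lottery to be strategy-proof, so that no agent gains from a false report, and envy-free, so that every agent likes her own chances at least as much as those of anyone else.

The two best known mechanisms each meet one of these requirements. Random Serial Dictatorship is strategy-proof but admits envy, while Probabilistic Serial is envy-free but can be manipulated \citep{BM01}. Equal division meets both, at the price of making no use of the reports.

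\citet{SP20} asked how far one can improve on equal division, and gave a negative and a positive answer for $n\ge3$. On the negative side, a strategy-proof and envy-free mechanism cannot be \emph{contention-free efficient}: it sometimes denies agents their first choices even when no two of those choices coincide. On the positive side, they introduced \emph{pairwise exchange mechanisms}, in which each pair of agents trades away from equal division. They showed that the two requirements are equivalent in this class, and they described all neutral members of the class that satisfy them. The statements are simple, but the proofs pass through a chain of computed assignments in one case and a long induction in the other. Are there direct arguments that explain them?

\subsection{Our Contributions}

We prove these results at full strength. In each case the argument comes down to what happens when one agent swaps two neighboring objects in her ranking.

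Section~\ref{sec:imp} treats the impossibility theorem. The original proof works through six profiles for three agents and then reduces the general case to that one. We instead compare an agent's share of an object when all others rank it last with her share when all others rank it first. A single swap shows that the average gap between these shares does not depend on where she ranks the object. Comparing her first rank with her last gives a contention-free profile at which she obtains her first choice with probability at most $2/n$. No assignment matrix is computed, and no reduction is needed.

Section~\ref{sec:pair} treats the characterization. The original proof establishes two invariance properties of the transfer function $f$. It then shows, by an induction on $n$ with three claims and a separate base case, that transfers depend only on ranks, and finally solves a linear system indexed by permutations. The equivalence of strategy-proofness and envy-freeness has a separate proof resting on four lemmas. We show that in a pairwise exchange mechanism either requirement forces
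\[
f(R,Q)-f(R',Q)=f(R,R')
\]
for all preferences $R,R',Q$. Both the equivalence and the characterization follow quickly from this identity.

\subsection{Other Related Work}

The incompatibility of strategy-proofness and envy-freeness with ex-post efficiency is due to \citet{BM01} for three agents and to \citet{N17} for $n\ge3$. \citet{BE23} also prove the incompatibility with contention-free efficiency, which they call unanimity. They show further that, under a non-wastefulness condition that is automatic in the present model, the best probability of a first choice that can be guaranteed at contention-free profiles is $2/n$. The bound in Theorem~\ref{thm:imp} is therefore theirs, and our contribution lies in the proofs.

Our comparisons are with the arXiv version of Shende and Purohit's paper. We know its journal version \citep{SP23} and the paper of \citet{BE23} only through their abstracts and the account in \citet{BE26}. We have not compared our arguments with the proofs printed there and cannot exclude overlap with them.

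Several ingredients are borrowed, although we prove everything we use. The equality form of strategy-proofness in Section~\ref{sec:prop} goes back to \citet{G77}; see also \citet{MS21}. Averaging over the names of objects is a standard device. From \citet{SP20} we take the anti-symmetry of transfers, the test profiles of Lemma~\ref{lem:local} (a form of their sender invariance), and the check that rank scores define a mechanism. The step behind Lemma~\ref{lem:ends} occurs in their three-agent argument. The device of moving an object to an end of a ranking, used in Lemma~\ref{lem:add}, occurs in their proof that envy-freeness implies swap monotonicity. Finally, the identity displayed above is Sincov's functional equation, whose solution by differences is classical \citep{A66}.

\section{Preliminaries}

\subsection{Model and Notation}

The agents are $N=\{1,\dots,n\}$ with $n\ge3$, and $O$ is a set of $n$ objects. A \emph{preference} is a strict ranking of $O$, and $\cR$ is the set of all preferences. A \emph{profile} is a list $\bR=(R_1,\dots,R_n)\in\cR^n$. We write $\rank(R,a)$ for the position of $a$ in $R$, with $1$ the best, and $U(R,a)$ for the set consisting of $a$ and all objects above it. A \emph{top set} of $R$ is the set of its $k$ best objects, for some $0\le k\le n$. For $x\in\mathbb{R}^O$ and $S\subseteq O$, put $x(S)=\sum_{a\in S}x(a)$. The all-ones vector is $\one$.

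A \emph{mechanism} $\varphi$ assigns to each profile a non-negative matrix with rows $\varphi_i(\bR)\in\mathbb{R}^O$, $i\in N$, in which every row and every column sums to one. By the Birkhoff--von Neumann theorem, these are exactly the matrices of assignment probabilities of lotteries over bijections from $N$ to $O$. We call $\varphi_i(\bR)(S)$ agent $i$'s \emph{share} of $S$.

\subsection{Properties of Mechanisms}\label{sec:prop}

\paragraph{Efficiency.} A profile is \emph{contention-free} if the $n$ first choices are distinct. A mechanism is \emph{contention-free efficient} if, at every such profile, each agent's share of her first choice is one.

\paragraph{Incentives.} A mechanism is \emph{strategy-proof} if $\varphi_i(\bR)(S)\ge\varphi_i(R_i',\bR_{-i})(S)$ for all $\bR$, $i$, $R_i'$ and all top sets $S$ of $R_i$.

\paragraph{Fairness.} A mechanism is \emph{envy-free} if $\varphi_i(\bR)(S)\ge\varphi_j(\bR)(S)$ for all $\bR$, $i$, $j$ and all top sets $S$ of $R_i$.

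\paragraph{Neutrality.} A permutation $\pi$ of $O$ acts on preferences and profiles by renaming objects. A mechanism is \emph{neutral} if $\varphi_i(\pi\bR)(\pi a)=\varphi_i(\bR)(a)$ for all $\pi$, $\bR$, $i$ and $a$.

\medskip
Applying the defining inequalities in both directions, we see that strategy-proofness implies (S) and envy-freeness implies (E):
\begin{itemize}
\item[(S)] If one agent changes her report, she keeps her share of any set that is a top set of both the old and the new report.
\item[(E)] Two agents have equal shares of any set that is a top set for both.
\end{itemize}
Since rows sum to one, both statements also hold for the complement of a common top set. In particular, they apply to a common last object as well as to a common first object.

\section{An Impossibility Result}\label{sec:imp}

We begin with the impossibility theorem of \citet{SP20}, in the quantitative form of \citet{BE23}.

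\begin{theorem}\label{thm:imp}
Let $n\ge3$, and let $\varphi$ be strategy-proof and envy-free. At some contention-free profile, agent $1$'s share of her first choice is at most $2/n$. In particular, $\varphi$ is not contention-free efficient.
\end{theorem}

The proof uses the following observation.

\begin{lemma}\label{lem:ends}
Let $\varphi$ be strategy-proof and envy-free, and fix an object $a$ and a report of agent $1$. Her share of $a$ is the same at all profiles where every other agent ranks $a$ first. The same holds with ``last'' in place of ``first''.
\end{lemma}

\begin{proof}
By (E), the other agents have a common share $t$ of $a$, so agent $1$ has $1-(n-1)t$. If one of them changes her report but leaves $a$ in place, she keeps her share by (S), so $t$ does not change. Any two of the profiles in question are joined by such changes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
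Suppose agent $1$ reports $R$. Let $F_k(R)$ be her share of her $k$th choice when all other agents rank that object first, and let $L_k(R)$ be her share of it when they all rank it last. These numbers are well defined by Lemma~\ref{lem:ends}. Let $F_k$ and $L_k$ be their averages over all $R\in\cR$. An object that all $n$ agents rank first, or all rank last, is divided equally by (E). Hence
\[
F_1=L_n=\tfrac1n .
\]

Fix $k<n$. Let $a$ and $b$ be the objects in positions $k$ and $k+1$ of $R$, and let $R'$ be obtained by swapping them. Let all other agents rank $a$ first and $b$ last. The preferences $R$ and $R'$ have the same top sets of sizes $k-1$ and $k+1$, so by (S) agent $1$ has the same share of $\{a,b\}$ under both reports. That is,
\[
F_k(R)+L_{k+1}(R)=F_{k+1}(R')+L_k(R').
\]
The map $R\mapsto R'$ is a bijection of $\cR$, so averaging gives $L_{k+1}-F_{k+1}=L_k-F_k$. Thus $L_1-F_1=L_n-F_n$, and
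\[
L_1=\tfrac2n-F_n\le\tfrac2n .
\]

Choose $R$ with $L_1(R)\le 2/n$. Let agent $1$ report $R$, and let the other agents rank her first choice last while ranking the remaining $n-1$ objects first, one each. This profile is contention-free, and agent $1$'s share of her first choice is $L_1(R)\le 2/n<1$.
\end{proof}

\section{Pairwise Exchange Mechanisms}\label{sec:pair}

We now turn to the class of mechanisms introduced by \citet{SP20}. The proofs in this section do not depend on Section~\ref{sec:imp}.

\subsection{Transfer Functions}

\begin{definition}[Pairwise Exchange Mechanism]
A mechanism $\varphi$ is a \emph{pairwise exchange mechanism} with \emph{transfer function} $f:\cR\times\cR\to[-\frac1n,\frac1n]^O$ if, for every profile and every agent,
\begin{equation}\label{eq:def}
\varphi_i(\bR)=\tfrac1n\one+\sum_{j\ne i}f(R_i,R_j).
\end{equation}
We then write $\varphi=\varphi^f$.
\end{definition}

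The transfer function can be read off from the mechanism, since
\begin{equation}\label{eq:read}
\varphi_1(R,Q,\dots,Q)=\tfrac1n\one+(n-1)f(R,Q).
\end{equation}
At this profile each of the other $n-1$ rows equals $\frac1n\one+f(Q,R)+(n-2)f(Q,Q)$. The rows add up to $\one$, so $f(R,Q)+f(Q,R)+(n-2)f(Q,Q)=0$. Taking first $R=Q$ and then an arbitrary $R$, we get
\begin{equation}\label{eq:anti}
f(Q,Q)=0\qquad\text{and}\qquad f(Q,R)=-f(R,Q).
\end{equation}

\subsection{Additivity, Fairness and Incentives}

We first show that the transfer of an object depends on each preference only through the set of objects ranked above it.

\begin{lemma}\label{lem:local}
Let $\varphi^f$ be strategy-proof or envy-free, and let $R,R',Q\in\cR$.
\begin{enumerate}
\item[(i)] If $S$ is a top set of both $R$ and $R'$, then $f(R,Q)(S)=f(R',Q)(S)$.
\item[(ii)] If $U(R,a)=U(R',a)$, then $f(R,Q)(a)=f(R',Q)(a)$ and $f(Q,R)(a)=f(Q,R')(a)$.
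\end{enumerate}
\end{lemma}

\begin{proof}
Under strategy-proofness, (i) follows from (S) and \eqref{eq:read}. Under envy-freeness, apply (E) to agents $1$ and $2$ at the profile $(R,R',Q,\dots,Q)$. By \eqref{eq:anti}, this gives
\[
2f(R,R')(S)+(n-2)\bigl[f(R,Q)(S)-f(R',Q)(S)\bigr]=0\qquad\text{for all }Q.
\]
The choice $Q=R'$ yields $nf(R,R')(S)=0$. Since $n\ge3$, the bracket then vanishes for every $Q$, which is (i).

For (ii), apply (i) to $U(R,a)$ and to $U(R,a)\setminus\{a\}$, subtract, and use \eqref{eq:anti}.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem:add}
If $\varphi^f$ is strategy-proof or envy-free, then
\begin{equation}\label{eq:add}
f(R,Q)-f(R',Q)=f(R,R')\qquad\text{for all }R,R',Q\in\cR .
\end{equation}
\end{lemma}

\begin{proof}
Put $D(Q)=f(R,Q)-f(R',Q)$. By \eqref{eq:anti},
\[
D(R)=D(R')=f(R,R'),
\]
so it suffices to show that $D$ is constant. Any two preferences are joined by a sequence of swaps of neighboring objects, and the functions $D$ add up along the sequence. We may therefore assume that $R$ and $R'$ differ by one such swap, of $a$ and $b$.

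For $c\notin\{a,b\}$ we have $U(R,c)=U(R',c)$, so $D(Q)(c)=0$ by Lemma~\ref{lem:local}(ii). Also $D(Q)(O)=0$ by Lemma~\ref{lem:local}(i). Hence the vector $D(Q)$ is determined by its $a$-coordinate, and also by its $b$-coordinate. By Lemma~\ref{lem:local}(ii), the first of these depends on $Q$ only through $U(Q,a)$, and the second only through $U(Q,b)$. Therefore
\[
D(Q)=D(Q')\quad\text{whenever}\quad U(Q,a)=U(Q',a)\ \text{ or }\ U(Q,b)=U(Q',b).
\]

If $Q$ ranks $a$ above $b$, moving $a$ to the top leaves $U(Q,b)$ unchanged. All preferences with $a$ at the top have $U(\cdot,a)=\{a\}$. So $D$ is constant on the preferences that rank $a$ above $b$. Symmetrically, it is constant on those that rank $b$ above $a$. One of these two classes contains $R$ and the other contains $R'$. Since $D(R)=D(R')$, the two constants agree.
\end{proof}

Under \eqref{eq:add}, comparing two reports of one agent and comparing two agents lead to the same inequality. This gives the equivalence theorem of \citet{SP20}.

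\begin{theorem}\label{thm:equiv}
For a pairwise exchange mechanism $\varphi^f$ with $n\ge3$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\varphi^f$ is strategy-proof;
\item[(b)] $\varphi^f$ is envy-free;
\item[(c)] $f$ satisfies \eqref{eq:add}, and $f(R,R')(S)\ge0$ for all $R,R'\in\cR$ and all top sets $S$ of $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:add}, each condition implies \eqref{eq:add}, so we may assume it. Since $f(R_i,R_i)=0$, the sum in \eqref{eq:def} may also be taken over all agents. Hence
\begin{align*}
\varphi_i(\bR)-\varphi_i(R_i',\bR_{-i})
 &=\sum_{k\ne i}\bigl[f(R_i,R_k)-f(R_i',R_k)\bigr]=(n-1)\,f(R_i,R_i'),\\
\varphi_i(\bR)-\varphi_j(\bR)
 &=\sum_{k\in N}\bigl[f(R_i,R_k)-f(R_j,R_k)\bigr]=n\,f(R_i,R_j).
\end{align*}
Evaluating on the top sets of $R_i$ shows that each of (a) and (b) is equivalent to the inequality in (c).
\end{proof}

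\subsection{Characterizing the Neutral Mechanisms}

We can now prove the characterization theorem of \citet{SP20}.

\begin{theorem}\label{thm:char}
Let $n\ge3$. A pairwise exchange mechanism $\varphi^f$ is strategy-proof, envy-free and neutral if and only if there are numbers
\[
\tfrac{1}{n(n-1)}\ge v_1\ge v_2\ge\dots\ge v_n=0
\]
such that
\begin{equation}\label{eq:score}
f(R,R')(a)=v_{\rank(R,a)}-v_{\rank(R',a)}\qquad\text{for all }R,R'\in\cR\text{ and }a\in O.
\end{equation}
Moreover, every such list of numbers defines a mechanism through \eqref{eq:def} and \eqref{eq:score}.
\end{theorem}

\begin{proof}
We start with sufficiency. Given $v$, define $f$ by \eqref{eq:score}, so that $|f(R,R')(a)|\le v_1\le\frac1n$. In \eqref{eq:def}, each row sums to one because $f(R,R')(O)=0$, and each column sums to one because $f(R,R')=-f(R',R)$. Each entry is at least $\frac1n-(n-1)v_1\ge0$. So $\varphi^f$ is a mechanism. It is neutral because renaming preserves ranks, and \eqref{eq:add} is immediate from \eqref{eq:score}. If $S$ is the top set of $R$ of size $k$, then
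\[
f(R,R')(S)=v_1+\dots+v_k-\sum_{a\in S}v_{\rank(R',a)}\ge0,
\]
since $v_1,\dots,v_k$ are the $k$ largest scores. By Theorem~\ref{thm:equiv}, $\varphi^f$ is strategy-proof and envy-free.

For necessity, put $u(R,a)=f(R,Q)(a)$, where $Q$ is any preference that ranks $a$ last. By Lemma~\ref{lem:local}(ii), the choice of $Q$ does not matter. By \eqref{eq:add},
\[
f(R,R')(a)=u(R,a)-u(R',a).
\]
Neutrality and \eqref{eq:read} give $u(\pi R,\pi a)=u(R,a)$ for every permutation $\pi$. If $\rank(R,a)=\rank(R',a')$, then the permutation taking $R$ to $R'$ takes $a$ to $a'$. Thus $u(R,a)=v_{\rank(R,a)}$ for some numbers $v_1,\dots,v_n$, which proves \eqref{eq:score}.

It remains to check the constraints on $v$. If $R$ ranks $a$ last, then $v_n=f(R,R)(a)=0$. If $R'$ is obtained from $R$ by swapping positions $k$ and $k+1$, and $S$ is the top set of $R$ of size $k$, then $v_k-v_{k+1}=f(R,R')(S)\ge0$ by Theorem~\ref{thm:equiv}. Finally, if agent $1$ ranks $a$ last and all others rank it first, her share of $a$ is $\frac1n-(n-1)v_1$. This is non-negative, so $v_1\le\frac1{n(n-1)}$.
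\end{proof}

The scores $v=(\frac1{n(n-1)},0,\dots,0)$ give each agent a share of exactly $2/n$ of her first choice at every contention-free profile. This recovers the fact, due to \citet{BE23}, that the bound in Theorem~\ref{thm:imp} cannot be lowered.

\section{Conclusion}

Under strategy-proofness, a swap of two neighboring objects moves an agent's probability only between those two objects, so its effect can be measured at either one. Both of our proofs rest on this fact. For a general strategy-proof and envy-free mechanism, it ties what an agent can gain of an object that the others rank last to what she can give up of an object that they rank first, and the latter is at most $1/n$. For a pairwise exchange mechanism, it shows that the effect of a swap does not depend on the trading partner's preference. Transfers are then additive, and neutrality turns them into differences of rank scores.

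\end{document}
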